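# Testing a No-Regret Agent: How Many Counterfactuals Does It Take?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Camara, Hartline, and Johnsen replace the common prior in mechanism design with a bound on the agent's *counterfactual internal regret*. This bound restricts her responses to all policies jointly, whereas data show her facing one policy at a time. We ask how many policies must be compared in order to refute it. With two states of the world, two policies always suffice. With $d\geq3$ states, no fixed number does. The largest violation that can escape every comparison of $k$ policies is, up to constants depending only on $d$,
$$k^{-\frac{d+2}{2d-2}}.$$
The upper bound holds for any number of policies and responses. The lower bound holds in a persuasion game with two responses. Equivalently, this is the optimal rate at which choices that look Bayesian on every $k$ decision problems must approach those of a single Bayesian.

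## 1 Introduction

Mechanism design needs a model of the agent. The classical model gives her a prior and a private signal, and has her best respond to whichever policy the principal selects. Her information stays fixed when the policy changes, which is what lets the principal compare policies.

Camara, Hartline, and Johnsen (2020), henceforth CHJ, express this idea without a prior. They list the responses that the agent would give, in a given period, under each of the principal's fixed policies. They treat this list as her information and require her to have no regret conditional on it. Bounds on this *counterfactual internal regret* (CIR) support mechanisms that work on arbitrary state sequences.

This paper asks what it takes to refute that assumption. An analyst never sees the list. By assigning policies at random to similar agents, he can at best learn how often each response occurs in each state under each policy. We call these frequencies the agent's *record*. Suppose the record of every $k$ policies is consistent with zero CIR. How far from zero CIR can the whole record be?

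**Running Example.** We use a variant of the drug approval game in CHJ. A company (the principal) designs a trial for a drug of unknown quality $y$. Some qualities are good and the rest are bad. The trial is inconclusive with probability $q(y)$, and otherwise reveals $y$. A regulator (the agent) earns one for approving a good drug or rejecting a bad one, and zero otherwise. Conclusive trials leave her nothing to decide, so her response is a plan, approve or reject, for the inconclusive outcome.

Suppose the drug is equally likely to be good, toxic, or ineffective. Consider the following record.

1. If the trial detects only ineffectiveness, the regulator plans to reject exactly the toxic drugs.
2. If the trial detects only toxicity, she plans to reject exactly the ineffective drugs.
3. If the trial detects nothing, she rejects every drug.

Any two of these observations have a Bayesian explanation. The first and third fit a regulator who knows only whether the drug is toxic. The second and third fit one who knows only whether it is ineffective. The first and second fit one who knows everything. Taken together, the three show that she can recognize good drugs and rejects them anyway. It takes three trials to expose her.

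**Revealed Regret.** We measure a violation by the *revealed CIR* of the record. This is the smallest error, counting both regret and misfit, of any joint distribution of counterfactual responses that is offered to explain the record. It is a lower bound on the agent's true CIR. It vanishes exactly when one Bayesian, with one information structure, could have produced the record. Let $\mathrm{RCIR}$ be the revealed CIR of the whole record, and let $\mathrm{RCIR}_k$ be the largest revealed CIR of at most $k$ policies.

**Main Results.** The answer depends on the number $d$ of states. Theorem 1 is a warmup. If $d=2$, then $\mathrm{RCIR}_2=0$ implies $\mathrm{RCIR}=0$.

Theorem 2 applies to every finite game. It states that
$$\mathrm{RCIR}\;\leq\;\underbrace{\mathrm{RCIR}_k}_{\text{visible from }k\text{ policies}}+\underbrace{O\big(k^{-\kappa}\big)}_{\text{hidden}},\qquad\kappa=\frac{d+2}{2d-2}.$$
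The implied constant depends only on $d$.

Theorem 3 shows that this is tight for every $d\geq3$. There is an instance of the running example with $O(k)$ trials in which every $k$ trials have an exact Bayesian explanation, and yet $\mathrm{RCIR}=\Omega(k^{-\kappa})$.

These results determine the worst-case number of policies needed to witness a violation of size $\epsilon$.

| States | $2$ | $3$ | $4$ | any $d\geq3$ |
|---|---|---|---|---|
| Policies | $2$ | $\Theta(\epsilon^{-4/5})$ | $\Theta(\epsilon^{-1})$ | $\Theta(\epsilon^{-(2d-2)/(d+2)})$ |

**Additional Related Work.** Collina, Roth, and Shao (2024) make the mechanisms of CHJ efficient for agents without secret information. Hartline, Wang, and Zhang (2026) relate swap regret to the full use of information along the realized path of play. Our question concerns the consistency of information across policies.

Within economics, Caplin and Martin (2015) characterize Bayesian records for one decision problem. Caplin and Dean (2015) let information vary with the problem, at a cost. Lu (2016) holds information fixed and observes choices from every menu. Bergemann, Brooks, and Morris (2022) and Doval, Eilat, Liu, and Zhou (2024, section 5.2) test for a common information structure by merging several problems into a product problem. Zero CIR is the obedience condition of that product. These tests use all of the problems at once. We know of no earlier bound on what small subfamilies can miss.

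The closest work is de Oliveira, Ishii, and Lin (2021), where a decision maker combines sources whose correlation is unknown. With two states, they use the existence of Blackwell suprema (Kertz and Rösler 1992; Bertschinger and Rauh 2014), and theorem 1 follows quickly from the same fact. With more states, they bound the number of useful sources by a quantity that depends on the decision problem. Our bounds depend only on the accuracy and the number of states.

Within geometry, $k^{-\kappa}$ is the optimal rate for approximating a zonoid in $\mathbb R^d$ by $k$ segments (Bourgain, Lindenstrauss, and Milman 1989; Matoušek 1996; Siegel 2023). Segments correspond to decisions with two responses. Theorem 2 extends the argument of Matoušek and Siegel to arbitrary decisions. Dimension-free Helly theorems (Adiprasito et al. 2020) and sparsifiers for sums of norms (Jambulapati et al. 2023) have the slower exponent $1/2$.

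The zonoid lower bound does not imply theorem 3. Indeed, it holds when $d=2$, where theorem 3 is false. Our proof requires a new $L^1$ inequality. It draws on nearly orthogonal ridge functions (as in Siegel and Xu 2021), the $L^2$ method of Córdoba (1977), and Maurey's sampling method (Pisier 1981) as used by Rudelson and Vershynin (2008).

**Organization.** Section 2 recalls the repeated game, and section 3 defines revealed regret. Section 4 treats two states. Sections 5 and 6 present the upper and lower bounds. Section 7 concludes. Appendix A collects proofs, except that of the $L^1$ inequality, which is in appendix B.

## 2 Repeated Game

There are finite sets of states $\mathcal Y$, responses $\mathcal R$, and fixed policies $\mathcal P$. Let $d=|\mathcal Y|\geq2$. The agent's utility is $U(r,p,y)\in[0,1]$. If she holds belief $x\in\Delta(\mathcal Y)$ and faces policy $p$, her optimal utility is
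$$g_p(x)=\max_{r\in\mathcal R}\,\mathbb E_{y\sim x}\,U(r,p,y).$$

Nature fixes a state sequence $y_{1:T}$. The agent's *learner* maps the history and the current policy to a response. As in CHJ, the learner may be tailored to the state sequence, which is how private information enters the model. Let $r_t^p$ be the response in period $t$ if the principal always uses policy $p$.

**Definition 1 (Counterfactual Internal Regret).** For a nonempty set $S\subseteq\mathcal P$,
$$\mathrm{CIR}(S)=\max_{p\in S}\ \max_{h:\mathcal R^S\to\mathcal R}\ \frac1T\sum_{t=1}^T\Big(U\big(h((r^q_t)_{q\in S}),p,y_t\big)-U(r_t^p,p,y_t)\Big).$$

CHJ also let $h$ depend on the policy and response under the principal's own mechanism. That can only increase regret. So their bounded-CIR assumption bounds $\mathrm{CIR}(\mathcal P)$, whatever mechanism is in use.

## 3 Revealed Regret

Let $\mu_p$ be the empirical distribution of $(r_t^p,y_t)$. It determines the average payoffs of both participants under policy $p$. In general, a *record* is a family $(\mu_p)_{p\in\mathcal P}$ of distributions on $\mathcal R\times\mathcal Y$ with a common marginal on $\mathcal Y$. We write $u_p=\mathbb E_{\mu_p}U(r,p,y)$.

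The record does not say how responses to different policies line up. An *explanation* on $S$ is a distribution $\nu$ of a response profile $\mathbf r=(r^p)_{p\in S}$ and a state $y$. Let $\nu_p$ be the distribution of $(r^p,y)$, and let $x_{\mathbf r}$ be the posterior given $\mathbf r$. The regret of the explanation under policy $p$ is
$$\mathrm{Reg}_p(\nu)=\max_{h:\mathcal R^S\to\mathcal R}\mathbb E_\nu\big[U(h(\mathbf r),p,y)-U(r^p,p,y)\big]=\mathbb E_\nu\, g_p(x_{\mathbf r})-\mathbb E_\nu\, U(r^p,p,y).\tag{1}$$
Since frequencies are estimated, we allow an explanation to miss the record and charge it for the total variation distance $d_{\mathrm{TV}}$.

**Definition 2 (Revealed CIR).** For a nonempty set $S\subseteq\mathcal P$,
$$\mathrm{RCIR}(S)=\min_\nu\ \max_{p\in S}\ \big(\mathrm{Reg}_p(\nu)+d_{\mathrm{TV}}(\nu_p,\mu_p)\big).$$
Let $\mathrm{RCIR}=\mathrm{RCIR}(\mathcal P)$ and $\mathrm{RCIR}_k=\max_{|S|\leq k}\mathrm{RCIR}(S)$.

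**Proposition 1.**

1. *$\mathrm{RCIR}(S)$ is nondecreasing in $S$. If a learner generates the record, then $\mathrm{RCIR}(S)\leq\mathrm{CIR}(S)$.*
2. *Every explanation on $\mathcal P$ with rational probabilities is generated by a deterministic learner on some state sequence.*
3. *$\mathrm{RCIR}(S)=0$ if and only if there are a prior and a signal such that each $\mu_p$, $p\in S$, results from best responding to that signal.*

Revealed CIR has a dual description. Imagine paying the agent a bonus $a:\mathcal R\times\mathcal Y\to[0,1]$ under policy $p$, and define
$$\Phi_{p,a}(x)=\underbrace{\mathbb E_{\mu_p}\,a(r,y)}_{\text{bonus earned by the record}}-\underbrace{\Big(\max_r\mathbb E_{y\sim x}\big[U(r,p,y)+a(r,y)\big]-g_p(x)\Big)}_{\text{value of the bonus at belief }x}.$$
A Bayesian values a bonus at no less than it would pay if she left her behavior unchanged. So a record is refuted by any lottery over bonuses that earns more than it is worth at every belief. The next lemma says that all refutations take this form.

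**Lemma 1.** *For every nonempty $S\subseteq\mathcal P$,*
$$\mathrm{RCIR}(S)=\max_{\lambda\in\Delta(S)}\ \max_{(a_p)_{p\in S}}\ \min_{x\in\Delta(\mathcal Y)}\ \sum_{p\in S}\lambda_p\Phi_{p,a_p}(x).$$

## 4 Tests with Two States

Each policy constrains the agent's information from both sides. She must know enough to produce her responses. She must not know so much that she could improve on them.

With two states, there is a least informative signal that meets all constraints of the first kind. Moreover, its value in any one binary decision is already attained by the responses to a single policy. If this signal violates a constraint of the second kind, then two policies are to blame.

**Theorem 1.** *Let $d=2$. If $\mathrm{RCIR}_2=0$, then $\mathrm{RCIR}=0$.*

## 5 Tests with Many States

The running example shows that theorem 1 fails with three states. To recover an approximate version, take the lottery from lemma 1 and replace it with one that uses only $k$ policies. Drawing the policies at random would cost an error of order $k^{-1/2}$.

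Convexity lets us do better. Divide the simplex into about $k$ cells of diameter $\delta\approx k^{-1/(d-1)}$. We can choose them so that, within each cell, the functions $\Phi_{p,a_p}$ differ from affine functions by $O(\delta^2)$ on average over $p$. The affine parts can be matched exactly. Each remainder is $O(\delta)$, so the remainders have second moment $O(\delta^3)$. The resulting error is of order $\sqrt{\delta^3/k}=k^{-\kappa}$.

Call a function on $\Delta(\mathcal Y)$ a *value function* if it is the maximum of finitely many linear functions with coefficients in $[-2,2]$. Each $\Phi_{p,a}$ is a difference of two value functions.

**Lemma 2.** *For each $p\in\mathcal P$, let $\Phi_p$ be a difference of two value functions. For every $\lambda\in\Delta(\mathcal P)$ and $k\geq1$, there is $\lambda'\in\Delta(\mathcal P)$, supported on at most $k$ policies, such that*
$$\max_{x\in\Delta(\mathcal Y)}\Big|\sum_p(\lambda'_p-\lambda_p)\Phi_p(x)\Big|\leq C_d\,k^{-\kappa}.$$
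*The constant $C_d$ depends only on $d$.*

**Theorem 2.** *For every finite game with $d$ states, every record, and every $k\geq1$,*
$$\mathrm{RCIR}\leq\mathrm{RCIR}_k+C_d\,k^{-\kappa}.$$

**Remark 1.** CHJ observe that no-CIR confronts the agent with a number of contexts that is exponential in $|\mathcal P|$. Suppose she only satisfies $\mathrm{CIR}(S)\leq\epsilon$ for sets of size at most $k$. For fixed $k$, this involves polynomially many contexts. By theorem 2, a single prior and signal explain her behavior under all policies with error $\epsilon+C_dk^{-\kappa}$. If the principal's utility lies in $[0,1]$, the same explanation matches his payoff from every fixed policy to that accuracy.

## 6 An Agent Who Passes Every Small Test

For the lower bound, we return to the running example. Each trial splits the simplex along a hyperplane, and the regulator wants to approve on one side of it.

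It helps to choose coordinates. Let $m=d-1\geq2$, and write points of $\mathbb R^m$ as $x=(x',x_m)$. For $\theta=(s,t)\in[0,1)^{m-1}\times[0,1)$, define
$$\ell_\theta(x)=x_m-\langle s,x'\rangle-t,\qquad\Omega=[-1,1]^{m-1}\times[-m-1,m+1].$$
Take a simplex that contains $\Omega$ and has no vertex on $\{x_m=0\}$. Stretch its last coordinate until every vertex $v$ satisfies $|v_m|\geq\|v'\|_1+2$. Label the vertices $(v_y)_{y\in\mathcal Y}$, and identify each belief with the corresponding average of the vertices. The probability $x(y)$ of state $y$ is then an affine function of $x$.

Call $y$ good if the last coordinate of $v_y$ is positive, and bad otherwise. Both kinds of state exist. For every $\theta$, we have $\ell_\theta(v_y)\geq1$ in good states and $\ell_\theta(v_y)\leq-1$ in bad states. Trial $\theta$ is inconclusive with probability
$$q_\theta(y)=c_0\,|\ell_\theta(v_y)|,$$
where $c_0>0$ depends only on $d$ and keeps these probabilities below one. At belief $x$, the regulator's gain from approving rather than rejecting is $c_0\ell_\theta(x)$.

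We begin with a Bayesian whose belief is drawn from the uniform distribution $F$ on $\Omega$. We then perturb her approval rate, up or down, in each of $n$ trials. Lemma 2 identifies a direction in which the payoffs of a Bayesian can move by only $O(n^{-\kappa})$. We perturb in that direction by a large multiple of $n^{-\kappa}$.

The difficulty is to hide this perturbation from *every* small set of trials. For each such set, we must reweight $F$ so that it reproduces the perturbed record exactly, and the weights must stay nonnegative. By duality, it suffices to show that a few hyperplanes cannot cancel one another in $L^1$. For an affine function $b$, let $\|b\|=\max_y|b(v_y)|$.

**Lemma 3.** *Let $m\geq2$ and $K>0$. There are $\rho>0$ and $N_0$ such that, for each integer $N\geq N_0$, some set $I\subset[0,1)^m$ of size $n=N^m$ has the following property. For every $S\subseteq I$ with $|S|\leq\rho n$, and all affine functions $b_0$ and $(b_\theta)_{\theta\in S}$,*
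$$\mathbb E_{x\sim F}\Big|b_0(x)+\sum_{\theta\in S}b_\theta(x)\mathbf 1\{\ell_\theta(x)>0\}\Big|\ \geq\ K\,n^{-\kappa}\sum_{\theta\in S}\|b_\theta\|.$$

It is essential that $K$ can be arbitrarily large, since it must overcome the constant in lemma 2.

**Theorem 3.** *Let $d\geq3$. There are constants $c,C>0$, depending only on $d$, such that the following holds for every $k\geq1$. Some instance of the running example, with $d$ states and at most $Ck$ trials, has a record with*
$$\mathrm{RCIR}_k=0\qquad\text{and}\qquad\mathrm{RCIR}\geq c\,k^{-\kappa}.$$

**Remark 2.** The proof refutes this record using only the regulator's average payoff in each trial. So her payoffs in all $O(k)$ trials expose her, while her complete record in any $k$ of them does not.

## 7 Conclusion

We determined how much of the no-CIR assumption can be checked $k$ policies at a time. With two states, its testable content is pairwise. With three or more states, larger comparisons keep adding content, and what they add is of order $k^{-(d+2)/(2d-2)}$ in the worst case. There are two caveats.

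1. Theorem 2 says that a small refuting set of policies exists. It does not tell an analyst which policies to try before he has data.
2. The rate is tight for each fixed $d$. We have not optimized the dependence of the constants on $d$.

**Further Work.** An analyst who can run copies of a learner on the same state sequence observes $\mathrm{CIR}(S)$ itself. Remark 1 applies to him, but our lower bound does not, and his optimal rate is open. It would also be useful to identify families of games with many states in which pairs of policies still suffice.

## References

- Adiprasito, K., I. Bárány, N. Mustafa, and T. Terpai (2020). Theorems of Carathéodory, Helly, and Tverberg without dimension. *Discrete & Computational Geometry*.
- Bergemann, D., B. Brooks, and S. Morris (2022). Counterfactuals with latent information. *American Economic Review*.
- Bertschinger, N. and J. Rauh (2014). The Blackwell relation defines no lattice. *ISIT*.
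- Blackwell, D. (1953). Equivalent comparisons of experiments. *Annals of Mathematical Statistics*.
- Bourgain, J., J. Lindenstrauss, and V. Milman (1989). Approximation of zonoids by zonotopes. *Acta Mathematica*.
- Camara, M., J. Hartline, and A. Johnsen (2020). Mechanisms for a no-regret agent: Beyond the common prior. arXiv:2009.05518.
- Caplin, A. and M. Dean (2015). Revealed preference, rational inattention, and costly information acquisition. *American Economic Review*.
- Caplin, A. and D. Martin (2015). A testable theory of imperfect perception. *Economic Journal*.
- Collina, N., A. Roth, and H. Shao (2024). Efficient prior-free mechanisms for no-regret agents. *EC*. arXiv:2311.07754.
- Córdoba, A. (1977). The Kakeya maximal function and the spherical summation multipliers. *American Journal of Mathematics*.
- de Oliveira, H., Y. Ishii, and X. Lin (2021, revised 2026). Robust aggregation of correlated information. arXiv:2106.00088.
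- Doval, L., R. Eilat, T. Liu, and Y. Zhou (2024). Revealed information. arXiv:2411.13293.
- Dudley, R. (1974). Metric entropy of some classes of sets with differentiable boundaries. *Journal of Approximation Theory*.
- Hartline, J., C. Wang, and C. Zhang (2026). The computable but not learnable information-value-free equilibria and regulation of algorithmic collusion. arXiv:2607.27128.
- Jambulapati, A., J. Lee, Y. Liu, and A. Sidford (2023). Sparsifying sums of norms. *FOCS*.
- Kertz, R. and U. Rösler (1992). Stochastic and convex orders and lattices of probability measures, with a martingale interpretation. *Israel Journal of Mathematics*.
- Lovett, S. and R. Meka (2015). Constructive discrepancy minimization by walking on the edges. *SIAM Journal on Computing*.
- Lu, J. (2016). Random choice and private information. *Econometrica*.
- Matoušek, J. (1996). Improved upper bounds for approximation by zonotopes. *Acta Mathematica*.
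- Pisier, G. (1981). Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*.
- Rudelson, M. and R. Vershynin (2008). On sparse reconstruction from Fourier and Gaussian measurements. *Communications on Pure and Applied Mathematics*.
- Siegel, J. (2023). Optimal approximation of zonoids and uniform approximation by shallow neural networks. arXiv:2307.15285.
- Siegel, J. and J. Xu (2021). Sharp lower bounds on the approximation rate of shallow neural networks. arXiv:2106.14997.

## A Omitted Proofs

Throughout the appendices, $m=d-1$, so that $\kappa=\frac12+\frac3{2m}$. The letter $C$ denotes a constant that depends only on $d$ and may change from line to line.

### A.1 Proof of Proposition 1

For part 1, dropping policies from an explanation preserves the remaining marginals and shrinks the set of rules $h$. Also, the empirical distribution of $((r_t^p)_{p\in S},y_t)$ is an explanation that fits the record exactly.

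For part 2, list outcomes $(\mathbf r_t,y_t)$ with the required frequencies. Let the learner answer policy $p$ in period $t$ with coordinate $p$ of $\mathbf r_t$.

For part 3, given an explanation with zero error, use $\mathbf r$ as the signal. Conversely, given a signal, draw all of the responses from it. A rule $h(\mathbf r)$ is then a randomized function of the signal, so it cannot beat a best response. ∎

### A.2 Proof of Lemma 1

Fix an explanation $\nu$ and a bonus $a$. Using $r^p$ in place of the maximizer in the definition of $\Phi_{p,a}$, and then applying (1),
$$\mathbb E_\nu\,\Phi_{p,a}(x_{\mathbf r})\leq\mathbb E_{\mu_p}a-\mathbb E_{\nu_p}a+\mathrm{Reg}_p(\nu)\leq d_{\mathrm{TV}}(\nu_p,\mu_p)+\mathrm{Reg}_p(\nu).$$
Averaging over $p\sim\lambda$ shows that the right-hand side of the lemma is at most $\mathrm{RCIR}(S)$.

For the reverse inequality, consider a finite zero-sum game. The minimizer picks $(\mathbf r,y)$. The maximizer picks $p\in S$, a rule $h$, and a bonus $a$ with values in $\{0,1\}$. The payoff is
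$$U(h(\mathbf r),p,y)-U(r^p,p,y)-a(r^p,y)+\mathbb E_{\mu_p}a.$$
By definition 2, the value of this game is $\mathrm{RCIR}(S)$. Take an optimal mixed strategy for the maximizer. Let $\lambda$ be its marginal on $p$, and let $a_p$ be its mean bonus given $p$.

Given a belief $x$, let the minimizer draw $y\sim x$ and choose each $r^p$ to maximize $\mathbb E_{y\sim x}[U(r,p,y)+a_p(r,y)]$. Since $\mathbb E_{y\sim x}U(h(\mathbf r),p,y)\leq g_p(x)$, the expected payoff is at most $\sum_p\lambda_p\Phi_{p,a_p}(x)$. It is also at least the value of the game. ∎

### A.3 Proof of Theorem 1

Identify beliefs with $x\in[0,1]$, and let $\pi$ be the state marginal of the record. For a distribution $G$ of beliefs with mean $\pi$, let $J_G(t)=\mathbb E_G(x-t)_+$. By Blackwell (1953), a signal with posterior distribution $G$ can be garbled into any signal with posterior distribution $G'$ if and only if $J_G\geq J_{G'}$.

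Let $G_p$ be the distribution of the posterior given the response under $\mu_p$. The function $\max_pJ_{G_p}$ is convex and piecewise linear. It equals $\pi-t$ for $t\leq0$ and vanishes for $t\geq1$. Hence it equals $J_{G^*}$ for some finitely supported $G^*$ with mean $\pi$. Every $\mu_p$ can be generated by garbling a signal with posterior distribution $G^*$. By proposition 1, it remains to show that these garblings are best responses, that is, $\mathbb E_{G^*}g_p=u_p$.

Fix $p$. Write $g_p$ as an affine function plus $\sum_jc_j(x-t_j)_+$, with all $c_j>0$. For any $q\in\mathcal P$, take an explanation on $\{p,q\}$ with zero error, and let $G$ be the distribution of $x_{\mathbf r}$. Then
$$J_G\geq\max\{J_{G_p},J_{G_q}\}\qquad\text{and}\qquad\mathbb E_Gg_p=u_p\leq\mathbb E_{G_p}g_p.$$
These force $J_G(t_j)=J_{G_p}(t_j)$ for every $j$. Therefore $\mathbb E_{G_p}g_p=u_p$ and $J_{G_q}(t_j)\leq J_{G_p}(t_j)$. Since $q$ was arbitrary, $J_{G^*}(t_j)=J_{G_p}(t_j)$ for every $j$, and so $\mathbb E_{G^*}g_p=u_p$. ∎

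### A.4 Proof of Lemma 2 and Theorem 2

We use the partial coloring theorem of Lovett and Meka (2015).

> Let $v_j\in\mathbb R^J$ and $c_j\geq0$ satisfy $\sum_j\exp(-c_j^2/16)\leq|J|/16$. Then some $\chi\in[-1,1]^J$ has at least $|J|/2$ coordinates equal to $\pm1$ and satisfies $|\langle v_j,\chi\rangle|\leq c_j\|v_j\|_2$ for all $j$.

Their statement has finitely many constraints, and coordinates arbitrarily close to $\pm1$. Compactness gives the version above, with countably many constraints.

Suppose $\lambda$ has support of size $n\geq n_0$, where $n_0$ is a large constant. We will remove at least $n/8$ policies from the support, at a uniform error of $Cn^{-\kappa}$. For $k\geq n_0$, repeating this until at most $k$ policies remain proves the lemma, because the errors are dominated by a geometric series. For $k<n_0$ the lemma is immediate, since $|\Phi_p|\leq4$.

**Cells.** Let $J$ contain the $\lceil n/2\rceil$ lightest policies in the support. Each has weight at most $2/n$. Use the first $m$ probabilities as coordinates, and write $\Phi_p=f_p^+-f_p^-$, where $f_p^\pm$ are convex and $C$-Lipschitz on $\mathbb R^m$. Fix subgradients $\nabla f^\pm_p(x)$ at every point. Let
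$$\bar f=\sum_{p\in J}\lambda_p(f_p^++f_p^-),$$
and define $\nabla\bar f$ and $\nabla\Phi_p$ by linearity.

Following an idea of Dudley (1974), we discretize points and slopes together. For $\delta\leq1$, partition the simplex according to which cube of a $\delta$-grid contains $x+\nabla\bar f(x)$. There are at most $C\delta^{-m}$ cells. If $x,z$ share a cell, then $\|(x-z)+(\nabla\bar f(x)-\nabla\bar f(z))\|_2^2\leq m\delta^2$. The cross term is nonnegative by convexity, so
$$\|x-z\|_2\leq\sqrt m\,\delta\qquad\text{and}\qquad\langle\nabla\bar f(x)-\nabla\bar f(z),x-z\rangle\leq m\delta^2.$$

Choose a base point $z$ in each cell. For $x$ in that cell, define
$$e_p(x)=\Phi_p(x)-\Phi_p(z)-\langle\nabla\Phi_p(z),x-z\rangle.$$
This function is $C$-Lipschitz on the cell. It is the difference of the corresponding remainders of $f_p^+$ and $f_p^-$, both of which are nonnegative. Hence
$$\sum_{p\in J}\lambda_p|e_p(x)|\leq\bar f(x)-\bar f(z)-\langle\nabla\bar f(z),x-z\rangle\leq\langle\nabla\bar f(x)-\nabla\bar f(z),x-z\rangle\leq m\delta^2.\tag{2}$$

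**Constraints.** Impose threshold zero on the vector $(\lambda_p)_{p\in J}$. For each base point $z$, also impose threshold zero on $(\lambda_p\Phi_p(z))_{p\in J}$ and on each of the $m$ coordinates of $(\lambda_p\nabla\Phi_p(z))_{p\in J}$.

Next, within each cell, let $\mathcal N_0=\{z\}$. For $i\geq1$, let $\mathcal N_i$ be a $2^{-i}\sqrt m\,\delta$-net of the cell with at most $C2^{im}$ points. Link each $x\in\mathcal N_i$ to a nearest point $\tilde x\in\mathcal N_{i-1}$, and impose threshold $4\sqrt{(m+1)i}$ on
$$v=\big(\lambda_p(e_p(x)-e_p(\tilde x))\big)_{p\in J}.$$
By the Lipschitz bound and (2),
$$\|v\|_2^2\leq\|v\|_\infty\|v\|_1\leq C2^{-i}\delta^3/n.$$
The sum of $\exp(-c_j^2/16)$ over all constraints is at most
$$C\delta^{-m}\Big(1+\sum_{i\geq1}2^{im}e^{-(m+1)i}\Big)\leq C\delta^{-m}.$$
This is at most $|J|/16$ when $\delta$ is a large enough constant multiple of $n^{-1/m}$. Choose $n_0$ so that $\delta\leq1$.

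**Reweighting.** Let $\chi$ be the resulting partial coloring. After changing its sign if necessary, at least $n/8$ of its coordinates equal $-1$. Replace $\lambda_p$ by $\lambda_p(1+\chi_p)$ for $p\in J$. The zero thresholds ensure that the new weights sum to one, and that the error at $x$ is $\sum_{p\in J}\chi_p\lambda_pe_p(x)$. At any net point, summing along the links bounds its absolute value by
$$C\sum_{i\geq1}\sqrt{i\,2^{-i}\delta^3/n}\leq Cn^{-\kappa}.$$
Net points are dense in each cell, so the bound holds everywhere. This proves lemma 2.

For theorem 2, take $\lambda$ and $(a_p)$ that attain the maximum in lemma 1 for $S=\mathcal P$. Lemma 2 gives $\lambda'$ with $\sum_p\lambda_p'\Phi_{p,a_p}(x)\geq\mathrm{RCIR}-C_dk^{-\kappa}$ for all $x$. Now apply lemma 1 to the support of $\lambda'$. ∎

### A.5 Proof of Theorem 3

Let $C_*=3^\kappa C_d$ and $K=(2C_*+1)/c_0$. Apply lemma 3 with this $K$ and the smallest $N\geq\max\{N_0,2\}$ such that $\rho N^m\geq k$. Then $n=N^m\leq Ck$. Let $\mathcal P=I$.

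**The record.** Apply lemma 2 to the functions $g_\theta$, with uniform weights $\lambda$ and support size $\lfloor n/2\rfloor\geq n/3$. Let $\chi=\lambda'-\lambda$. At least half of the mass has moved, so
$$\|\chi\|_1\geq1\qquad\text{and}\qquad\max_x\Big|\sum_{\theta\in I}\chi_\theta g_\theta(x)\Big|\leq C_*n^{-\kappa}.\tag{3}$$
Let $\mu^\circ$ be the record obtained by drawing $x\sim F$ and $y\sim x$, and approving in trial $\theta$ when $\ell_\theta(x)>0$. Let $\eta_\theta=Kn^{-\kappa}\operatorname{sign}(\chi_\theta)$, and fix a good state $y^*$. Define $\mu_\theta$ from $\mu^\circ_\theta$ by moving mass $\eta_\theta$ from $(\text{reject},y^*)$ to $(\text{approve},y^*)$.

**Every small test is passed.** Let $|S|\leq k$. On functions of the form $f=b_0+\sum_{\theta\in S}b_\theta\mathbf 1\{\ell_\theta>0\}$, consider the linear functional
$$f\mapsto\sum_{\theta\in S}\eta_\theta\, b_\theta(v_{y^*}).$$
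By lemma 3, it is well defined and has norm at most one with respect to $L^1(F)$. By the Hahn–Banach theorem, it equals $\mathbb E_F[\xi f]$ for some function $\xi$ with $|\xi|\leq1$.

Taking $f=b_0$ shows that $F_S=(1+\xi)F$ is a probability distribution with the same mean as $F$. Taking $f=x(y)\mathbf 1\{\ell_\theta>0\}$ shows that, for $\theta\in S$,
$$\mathbb E_{F_S}\big[x(y)\mathbf 1\{\ell_\theta(x)>0\}\big]=\mu_\theta^\circ(\text{approve},y)+\eta_\theta\mathbf 1\{y=y^*\}=\mu_\theta(\text{approve},y).$$
So a Bayesian whose belief is drawn from $F_S$ generates $\mu_\theta$ for all $\theta\in S$. In particular, each $\mu_\theta$ is nonnegative, so $\mu$ is a record. By proposition 1, $\mathrm{RCIR}_k=0$.

**The full test is failed.** We have $u_\theta=\mathbb E_Fg_\theta+\eta_\theta q_\theta(y^*)$ and $q_\theta(y^*)\geq c_0$. Let $\nu$ be an optimal explanation on $I$. By (1), $|u_\theta-\mathbb E_\nu g_\theta(x_{\mathbf r})|\leq\mathrm{RCIR}$ for every $\theta$. Together with (3), this gives
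$$c_0Kn^{-\kappa}\|\chi\|_1\leq\sum_\theta\chi_\theta\big(u_\theta-\mathbb E_Fg_\theta\big)\leq\mathrm{RCIR}\cdot\|\chi\|_1+2C_*n^{-\kappa}.$$
Since $\|\chi\|_1\geq1$, we obtain $\mathrm{RCIR}\geq(c_0K-2C_*)n^{-\kappa}=n^{-\kappa}$. ∎

## B Proof of Lemma 3

We build probes that read the coefficients $b_\theta$ off the function in the lemma, with a probe for each hyperplane in a fine grid. The set $I$ will be a sparse random sample from that grid. We show that a function with small $L^1$ norm cannot concentrate its readings on a small subset of this sample.

Let $\Lambda$ be a large even integer, chosen below as a function of $m$. No constant $C$ or $C_j$ depends on $\Lambda$. Define
$$w=\frac1{\Lambda N},\qquad\Theta=\big(w\mathbb Z\cap[0,1)\big)^m,\qquad M=|\Theta|=w^{-m}=\Lambda^mn,\qquad X=w\mathbb Z^m\cap\Omega.$$
Note that $|X|\leq CM$. Since $m\geq2$, we also have $Mw\geq M^{1/2}$. We write $|\cdot|$ for the sup norm of a vector, and $\mathbb E_\theta$ for the average over $\Theta$.

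Split $\Theta$ into $n$ cubical blocks with $\Lambda$ points per side. In each block, independently pick a uniform point from the lower corner subcube with $\Lambda/2$ points per side. Let $I$ be the set of chosen points. Distinct points of $I$ are at least $\Lambda w/2$ apart.

### B.1 Probes

Let $e_1,\dots,e_m$ be the functions $x_1,\dots,x_{m-1},1$ of $x'$. Define
$$H_{\theta,0}=(\ell_\theta/w)_+,\qquad H_{\theta,\beta}=e_\beta\,\mathbf 1\{\ell_\theta>0\}\quad(1\leq\beta\leq m).$$
The function in the lemma can be written as $f=b_0+\sum_{\theta\in S}\sum_{\beta=0}^m c_{\theta,\beta}H_{\theta,\beta}$. Let $A=\sum_{\theta,\beta}|c_{\theta,\beta}|$ and $\|f\|_1=\int_\Omega|f|$. Then
$$\sum_{\theta\in S}\|b_\theta\|\leq CA/w.\tag{4}$$

Fix smooth functions $\zeta_1,\dots,\zeta_m$, compactly supported in $(-1,1)^{m-1}$, with $\int\zeta_\alpha e_\beta=\mathbf 1\{\alpha=\beta\}$. Fix real Schwartz functions $G_0,G_1$ on $\mathbb R$ whose Fourier transforms are supported in $\{1/16\leq|\omega|\leq1/8\}$. Take $G_0$ even with $G_0(0)=1$, and $G_1$ odd with $G_1'(0)=-1$. The probes are
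$$\psi_{\theta,0}(x)=G_0''(\ell_\theta(x)/w)\,\zeta_m(x'),\qquad\psi_{\theta,\alpha}(x)=G_1''(\ell_\theta(x)/w)\,\zeta_\alpha(x')\quad(1\leq\alpha\leq m).$$
Their readings are $Z_\alpha(\theta)=w^{-1}\int_{\mathbb R^m}f\psi_{\theta,\alpha}$.

**Lemma 4.** *If $\Lambda$ is large enough, then for every $S\subseteq I$,*
$$\sum_\alpha\sum_{\theta\in\Theta}|Z_\alpha(\theta)|\leq C_1A\qquad\text{and}\qquad\sum_\alpha\sum_{\theta\in S}|Z_\alpha(\theta)|\geq A/2.$$

*Proof.* Write a probe as $G''(\ell_\theta/w)\zeta$. Integrating over $x_m$ shows that it annihilates $b_0$. For $\theta=(s,t)$ and $\tilde\theta=(\tilde s,\tilde t)$, let
$$D(x')=(\ell_\theta-\ell_{\tilde\theta})/w=(\langle\tilde s-s,x'\rangle+\tilde t-t)/w.$$
Substitute $z=\ell_\theta/w$ for $x_m$. Since $\int_D^\infty(z-D)G''(z)\,dz=G(D)$ and $\int_D^\infty G''(z)\,dz=-G'(D)$,
$$\frac1w\int\psi_{\theta,\alpha}H_{\tilde\theta,\beta}=\begin{cases}\int\zeta\,G(D)\,dx'&\text{if }\beta=0,\\[2pt]-\int\zeta\,e_\beta\,G'(D)\,dx'&\text{if }\beta\geq1.\end{cases}\tag{5}$$
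When $\theta=\tilde\theta$, this equals $\mathbf 1\{\alpha=\beta\}$.

In general, (5) is at most $C(1+|\theta-\tilde\theta|/w)^{-m-1}$ in absolute value. There are two cases.

- If $|t-\tilde t|\geq2m|s-\tilde s|$, then $|D|\geq|\theta-\tilde\theta|/(2w)$ on the support of $\zeta$. The decay of $G$ and $G'$ gives the bound.
- Otherwise, $|s-\tilde s|\geq|\theta-\tilde\theta|/(2m)$. Fourier inversion of $G$ or $G'$ expresses (5) as an integral, over $1/16\leq|\omega|\leq1/8$, of bounded multiples of the Fourier transform of $\zeta$ or $\zeta e_\beta$ at $\omega(s-\tilde s)/w$. The decay of those transforms gives the bound.

The series $\sum_{j\in\mathbb Z^m}(1+|j|)^{-m-1}$ converges, which proves the first inequality. Its tail over $|j|\geq\Lambda/2$ is at most $C/\Lambda$. By the separation of $I$, it follows that $\sum_\alpha\sum_{\theta\in S}|Z_\alpha(\theta)-c_{\theta,\alpha}|\leq CA/\Lambda$. This proves the second inequality. ∎

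Next, we replace $f$ by a vector indexed by $X$. For $\phi\in\mathbb R^X$, let
$$\Psi_\alpha\phi(\theta)=\sum_{z\in X}\phi_z\psi_{\theta,\alpha}(z).$$

**Lemma 5.** *There is $\phi\in\mathbb R^X$ with $\|\phi\|_1\leq C\|f\|_1$ such that, for all $\alpha$ and all $\theta\in\Theta$,*
$$|Z_\alpha(\theta)-w^{-1}\Psi_\alpha\phi(\theta)|\leq Cw^{m+1}(A+\|f\|_1).$$

*Proof.* Write $\psi=\psi_{\theta,\alpha}$. If $x\notin\Omega$ and $\psi(x)\neq0$, then $|\ell_\theta(x)|\geq|x_m|-m\geq1$. So $|\psi(x)|=O\big((w/|x_m|)^j\big)$ at such points, for every fixed $j$. Also, $\|b_0\|\leq C(\|f\|_1+A/w)$, so $|f(x)|\leq C(1+|x|)(\|f\|_1+A/w)$ on $\mathbb R^m$. Therefore, restricting the integral that defines $Z_\alpha(\theta)$ to $\Omega$ costs no more than the stated error.

Let $W$ be a real Schwartz function on $\mathbb R^m$ whose Fourier transform equals one on $[-\frac14,\frac14]^m$ and is supported in $(-\frac12,\frac12)^m$. Consider the operator
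$$u\mapsto\sum_{z\in w\mathbb Z^m}u(z)\,W\big((\cdot-z)/w\big).$$
It is bounded in the sup norm, uniformly in $w$. By Poisson summation, it fixes $\exp(2\pi i\langle\xi,x\rangle)$ whenever $|\xi|\leq1/(4w)$.

By Fourier inversion, $\psi$ is a superposition of the functions $\exp\big(2\pi i(\omega\ell_\theta(x)/w+\langle\xi',x'\rangle)\big)$ with $|\omega|\leq1/8$. The operator fixes those with $|\xi'|\leq1/(8w)$. The others have total weight $O(w^j)$ for every $j$. Grid points outside $\Omega$ also contribute $O(w^j)$. Hence, uniformly in $x$,
$$\psi(x)=\sum_{z\in X}\psi(z)W\big((x-z)/w\big)+O(w^j).$$
Multiply by $f$, integrate over $\Omega$, and set $\phi_z=\int_\Omega f(x)W((x-z)/w)\,dx$. The bound on $\|\phi\|_1$ holds because $\sum_z|W((x-z)/w)|\leq C$. ∎

### B.2 Incidences

Define $B(\theta,z)=w^{-1}(1+|\ell_\theta(z)|/w)^{-2}$. The decay of the probes, and summation over $t$, give
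$$\psi_{\theta,\alpha}(z)^2\leq CwB(\theta,z)\qquad\text{and}\qquad\mathbb E_\theta B(\theta,z)\leq C.\tag{6}$$
The next lemma says that few points lie near many hyperplanes from a small family. It has no useful analogue with two states.

**Lemma 6.** *Let $\Gamma\subseteq\Theta$ and $\tau>0$. Let $X_0=\{z\in X:\mathbb E_\theta[\mathbf 1_\Gamma(\theta)B(\theta,z)]>\tau\}$. Then*
$$|X_0|\leq CM\left(\frac{|\Gamma|}{M\tau^2}\right)^m.$$

*Proof.* We first show that, for $z,\tilde z\in X$ and $h=z-\tilde z$,
$$\mathbb E_\theta\big[B(\theta,z)B(\theta,\tilde z)\big]\leq\frac C{w+|h|}.\tag{7}$$
Summing over $t$ bounds the left-hand side by
$$Cw^{-1}\,\mathbb E_s\big(1+|h_m-\langle s,h'\rangle|/w\big)^{-2}.$$
If $|h_m|\geq2m|h'|$, then $|h_m-\langle s,h'\rangle|\geq|h|/2$, and (7) follows. Otherwise, some $j<m$ has $|h_j|\geq|h|/(2m)$ and $w\leq|h_j|\leq2$. As $s_j$ varies, $(h_m-\langle s,h'\rangle)/w$ runs through $1/w$ terms of a progression with step $|h_j|$. The average over $s_j$ is therefore at most $Cw/|h_j|$, and (7) follows again.

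The $j$th closest grid point to $z$ has $w+|h|\geq wj^{1/m}/C$. Since $m\geq2$, summing (7) over pairs in $X_0$ gives at most $C|X_0|^{2-1/m}/w$. By Cauchy–Schwarz,
$$\tau^2|X_0|^2\leq\Big(\mathbb E_\theta\Big[\mathbf 1_\Gamma\sum_{z\in X_0}B(\theta,z)\Big]\Big)^2\leq\frac{|\Gamma|}M\cdot\frac{C|X_0|^{2-1/m}}w.$$
Rearrange and use $M=w^{-m}$. ∎

### B.3 Compression

Let $\gamma=1/25$. For an integer $i$ with $M^\gamma\leq i\leq M$, write
$$\sigma=i/M,\qquad\tau_i=C_2\,\sigma^\gamma\sqrt{Mw}\,/\,i,$$
where $C_2\geq1$ is a large constant. Note that $i\sigma^\gamma\geq1$.

**Lemma 7.** *Fix $\alpha$ and such an $i$. If $\|\phi\|_1\leq1$, there is a vector $\tilde\phi\in\mathbb R^X$ with at most $C_3\,i\sigma^\gamma$ nonzero entries such that $|\Psi_\alpha\phi-\Psi_\alpha\tilde\phi|\leq\tau_i$ at all but at most $i$ points of $\Theta$.*

*Proof.* Let $V(\theta)=\sum_z|\phi_z|B(\theta,z)$, so that $\mathbb E_\theta V\leq C$. Let $\Gamma=\{\theta:V(\theta)>\sigma^{6\gamma-1}\}$. By Markov's inequality, $|\Gamma|/M\leq C\sigma^{1-6\gamma}$. Apply lemma 6 with $\tau=\sigma^{3\gamma}$. Since $m(1-12\gamma)\geq1+\gamma$, we get
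$$|X_0|\leq CM\sigma^{m(1-12\gamma)}\leq Ci\sigma^\gamma.$$
Let $V_1(\theta)=\sum_{z\notin X_0}|\phi_z|B(\theta,z)\leq V(\theta)$. The definitions of $X_0$ and $\Gamma$ give
$$\mathbb E_\theta[\mathbf 1_\Gamma V_1]\leq\sigma^{3\gamma}\qquad\text{and}\qquad\mathbb E_\theta[\mathbf 1_{\Theta\setminus\Gamma}V_1^2]\leq C\sigma^{6\gamma-1}.\tag{8}$$

We keep $\phi$ on $X_0$ and sample the rest. Draw $R=\lceil i\sigma^\gamma\rceil$ independent vectors. For each $z\notin X_0$, a draw equals $\operatorname{sign}(\phi_z)$ times the $z$th unit vector with probability $|\phi_z|$. With the remaining probability it is zero. Let $\tilde\phi$ be $\phi\mathbf 1_{X_0}$ plus the average of the draws. This vector has the required sparsity.

At each $\theta$, the error is an average of $R$ independent centered variables. They are bounded by $C$ and, by (6), have variance at most $CwV_1(\theta)$. The error therefore has second moment at most $CwV_1/R$, and fourth moment at most $C(w^2V_1^2/R^2+wV_1/R^3)$.

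Use the second moment on $\Gamma$ and the fourth moment elsewhere. By (8), the expected fraction of points where the error exceeds $\tau_i$ is at most
$$C\left(\frac{w}{R\tau_i^2}\,\sigma^{3\gamma}+\Big(\frac{w}{R\tau_i^2}\Big)^2\sigma^{6\gamma-1}+\frac{w}{R\tau_i^2}\cdot\frac1{(R\tau_i)^2}\right).$$
Our choices of $R$ and $\tau_i$, along with $Mw\geq M^{1/2}\geq\sigma^{-1/2}$, imply
$$\frac w{R\tau_i^2}\leq C_2^{-2}\sigma^{1-3\gamma}\qquad\text{and}\qquad(R\tau_i)^2\geq\sigma^{4\gamma}Mw\geq\sigma^{4\gamma-1/2}.$$
So the expected fraction is at most $CC_2^{-2}(2\sigma+\sigma^{3/2-7\gamma})$. This is at most $\sigma$ when $C_2$ is large. Some realization therefore has at most $i$ exceptional points. ∎

### B.4 Choosing the Trials

**Lemma 8.** *There is $\sigma_0>0$, depending only on $m$, with the following property. Let $Q\geq1$ be an integer, and let $\Lambda$ be large enough given $Q$ and $m$. Then some realization of $I$ satisfies*
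$$\sum_{\theta\in S}|\Psi_\alpha\phi(\theta)|\leq\frac2Q\sum_{\theta\in\Theta}|\Psi_\alpha\phi(\theta)|+C\big(M^\gamma+\rho^\gamma\sqrt{Mw}\big)\|\phi\|_1$$
*for all $\alpha$, all $\phi\in\mathbb R^X$, all $\rho\leq\sigma_0$, and all $S\subseteq I$ with $|S|\leq\rho M$.*

*Proof.* For $M^\gamma\leq i\leq\sigma_0M$, let $k_i=\lfloor C_3i\sigma^\gamma\rfloor$, where we may take $C_3\geq1$. Let $\mathcal G_i$ be the family of sets
$$\{\theta\in\Theta:|\Psi_\alpha\tilde\phi(\theta)|>u\},$$
where $\alpha$ and $u$ are arbitrary and $\tilde\phi$ has at most $k_i$ nonzero entries.

Given $\alpha$ and the support of $\tilde\phi$, each such set is cut out of $M$ fixed points in $\mathbb R^{k_i}$ by a union of two halfspaces. Halfspaces in $\mathbb R^{k_i}$ have VC dimension $k_i+1$. By Sauer's lemma,
$$|\mathcal G_i|\leq(m+1)\Big(\frac{e|X|}{k_i}\Big)^{k_i}\Big(\frac{eM}{k_i+1}\Big)^{2(k_i+1)}\leq\exp\big(Ci\sigma^\gamma\log(C/\sigma)\big)\leq e^i,$$
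provided that $\sigma_0$ is small enough.

For a fixed set $\Gamma\subseteq\Theta$, the count $|I\cap\Gamma|$ is a sum of independent indicators with total mean at most $(2/\Lambda)^m|\Gamma|$. If $|\Gamma|\leq(Q+1)i$ and $\Lambda$ is large, then
$$\Pr\big[|I\cap\Gamma|\geq i\big]\leq\big(e(Q+1)(2/\Lambda)^m\big)^i\leq e^{-3i}.$$
Since $\sum_{i\geq1}e^{-2i}<1$, we can fix $I$ such that, for every $i$ in the above range,
$$\Gamma\in\mathcal G_i\ \text{ and }\ |\Gamma|\leq(Q+1)i\quad\Longrightarrow\quad|I\cap\Gamma|<i.\tag{9}$$

Now fix $\alpha$ and, by scaling, let $\|\phi\|_1=1$. Let $o_j$ and $o^I_j$ be the $j$th largest values of $|\Psi_\alpha\phi|$ on $\Theta$ and on $I$, respectively, padded with zeros. For $i$ in the above range, take $\tilde\phi$ from lemma 7 and let
$$\Gamma=\{\theta:|\Psi_\alpha\tilde\phi(\theta)|>o_{Qi}+\tau_i\}.$$
A point of $\Gamma$ either is exceptional in lemma 7 or has $|\Psi_\alpha\phi|>o_{Qi}$. So $|\Gamma|\leq(Q+1)i$, and (9) applies. A point with $|\Psi_\alpha\phi|>o_{Qi}+2\tau_i$ either is exceptional or lies in $\Gamma$. Hence $I$ contains fewer than $2i$ such points, which means that
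$$o^I_{2i}\leq o_{Qi}+2\tau_i.$$

The sum over $S$ is at most $\sum_{j\leq\rho M}o^I_j$. Bound each term with $j<2\lceil M^\gamma\rceil$ by $C$. For the other terms, use the last display with $i=\lfloor j/2\rfloor$. Each $i$ occurs at most twice. The lemma now follows from
$$\sum_{i\geq1}o_{Qi}\leq\frac1Q\sum_{j\geq1}o_j\qquad\text{and}\qquad\sum_{i\leq\rho M}\tau_i\leq C\rho^\gamma\sqrt{Mw}.\qquad∎$$

### B.5 Completing the Proof

Choose an integer $Q\geq16C_1$. Then choose $\Lambda$ large enough for lemmas 4 and 8, and fix $I$ as in lemma 8. Let $\rho\leq\sigma_0$ and $|S|\leq\rho n\leq\rho M$.

Apply lemma 8 to the vector $\phi$ from lemma 5, divide by $w$, and sum over $\alpha$. The errors in lemma 5 add up to at most $Cw(A+\|f\|_1)$. Using both parts of lemma 4,
$$\frac A2\leq\frac{2C_1}QA+\frac Cw\big(M^\gamma+\rho^\gamma\sqrt{Mw}\big)\|f\|_1+Cw\big(A+\|f\|_1\big).$$
Recall that $\sqrt{Mw}\geq M^{1/4}$ and $\gamma<1/4$. If $N$ is large enough given $\rho$, then $Cw\leq1/8$ and $M^\gamma\leq\rho^\gamma\sqrt{Mw}$. In that case,
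$$A\leq C\rho^\gamma w^{-1}\sqrt{Mw}\,\|f\|_1.$$
By (4), and because $w^{-(m+3)/2}=M^\kappa=\Lambda^{m\kappa}n^\kappa$,
$$\sum_{\theta\in S}\|b_\theta\|\leq C\rho^\gamma w^{-(m+3)/2}\|f\|_1\leq C\rho^\gamma\Lambda^{m\kappa}\,n^\kappa\;\mathbb E_F|f|.$$
The integer $\Lambda$ depends only on $m$. Choose $\rho$ so small that $C\rho^\gamma\Lambda^{m\kappa}\leq1/K$, and then choose $N_0$ accordingly. ∎
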